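# What momentum can do once the constraints are gone: the exponent 6/5 for reparametrized NNLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Substituting squares for the unknowns turns non-negative least squares (NNLS) into an unconstrained but non-convex problem. Gradient descent solves it at rate $\mathcal O(1/k)$. Chou, Maly, Verdun, da Costa and Mirandola observed that Nesterov's method, applied unchanged in the new variables, is much faster in experiments. We determine what this method can guarantee. With momentum of about $1-k^{-1/5}$, it converges globally at the dimension-free rate $\mathcal O(k^{-6/5}\log k)$, and the logarithm disappears if the number of steps is fixed in advance. This holds for every smooth convex loss. On NNLS, the implicit bias of gradient flow is approximately preserved. Conversely, no constant step size and no momentum schedule improve on $k^{-6/5}$ by more than logarithmic factors, already on NNLS. For the classical momentum $k/(k+3)$, the worst-case error does not even tend to zero.

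## 1 INTRODUCTION

Research on the implicit bias of gradient descent (GD) has shown that a change of variables can do the work of a regularizer or a constraint. Chou et al. (2025) turned this into a method for *non-negative least squares*, in which one is given $A\in\mathbb R^{M\times N}$ and $b\in\mathbb R^M$ and looks for
$$x_+\in S_+:=\operatorname*{argmin}_{z\ge 0}\ \ell(z),\qquad \ell(z)=\tfrac12\|Az-b\|_2^2 .\tag{NNLS}$$
With two layers, their method drops the constraint and minimizes
$$\mathcal L(x):=\tfrac12\,\ell(x^{\odot2}),\qquad \nabla\mathcal L(x)=x\odot\nabla\ell(x^{\odot 2}),$$
where $\odot$ denotes entry-wise products and powers. Although $\mathcal L$ is not convex, they prove that its gradient flow solves (NNLS) at rate $\mathcal O(1/t)$ from every positive initialization. The rate $\mathcal O(1/k)$ for GD with constant step size is due to Bhaya et al. (2026).

The main reason for removing a constraint is to use unconstrained solvers as they are. The obvious candidate is the method of Nesterov (1983),
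$$x_k=y_k+\beta_k(y_k-y_{k-1}),\qquad y_{k+1}=x_k-\eta\nabla\mathcal L(x_k),\tag{NES}$$
with $y_{-1}=y_0=x_0>0$, step size $\eta>0$ and momentum $\beta_k\in[0,1]$. Chou et al. (2025, Section 3.2) ran (NES) with $\beta_{k+1}=k/(k+3)$. It outperformed even their accelerated Riemannian dynamics, for which they had proved a rate of $\mathcal O(1/t^2)$. Their theory does not cover (NES), and the later accelerated guarantees of Bhaya et al. (2026) are local or need sign conditions on $\nabla\ell$. In this paper, we ask how much of Nesterov's acceleration survives the reparametrization globally.

**Remark 1.1.** Suppose Nesterov's method is applied to the two-layer diagonal network loss $\ell(x^{(1)}\odot x^{(2)})$ with identically initialized factors. Then each factor follows (NES), so our results also describe that model.

### 1.1 Contribution and Outline

We show that the optimal worst-case exponent of (NES) is $6/5$.

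- If $1-\beta_k$ decays slowly enough, the last iterate converges globally, at rates up to $\mathcal O(k^{-6/5})$, cf. Theorem 2.2 and Corollary 2.3. No strong convexity, strict complementarity or consistency of $Az=b$ is needed. To the best of our knowledge, no global rate better than $\mathcal O(1/k)$ was known for (NES) in this generality.
- Under the same condition, the iterates converge to an NNLS solution close to the one selected by gradient flow, cf. Theorem 2.4.
- For every step size and every schedule, some NNLS instance forces an error of order $k^{-6/5}$, up to logarithms. The classical schedule admits no uniform rate at all, cf. Theorem 2.5.

Section 2 states the results, and Section 3 discusses what remains open. Related work and all proofs are in the appendix.

### 1.2 Notation

Inequalities and scalar functions act entry-wise on vectors. Along (NES), we write
$$\tilde x_k=x_k^{\odot2},\qquad \tilde y_k=y_k^{\odot 2},\qquad g_k=\nabla\ell(\tilde x_k),\qquad p_k=y_k-y_{k-1}.$$
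Thus $y_{k+1}=(1-\eta g_k)\odot x_k$ and $p_{k+1}=\beta_kp_k-\eta g_k\odot x_k$. We call $\gamma_k=1-\beta_k$ the *friction*. The Kullback–Leibler divergence is
$$D(z,z')=\sum_i\big(z_i\log(z_i/z'_i)-z_i+z_i'\big),$$
where a term with $z_i=0$ equals $z_i'$. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 THEORETICAL RESULTS

We first fix the problem class. The upper bound applies to any differentiable convex $\ell:\mathbb R^N\to\mathbb R$, with $S_+$ its set of minimizers over $z\ge0$.

**Definition 2.1.** The pair $(\ell,x_0)$ is *$(H,R)$-admissible* if, for all $z,z'$ and some $x_+\in S_+$,
$$\|\nabla\ell(z)-\nabla\ell(z')\|_\infty\le H\|z-z'\|_1,\qquad \|\nabla \ell(0)\|_\infty\le HR,\qquad \|x_+\|_1+D(x_+,\tilde x_0)\le R .$$

For (NNLS), the first condition says that the columns of $A$ have squared norm at most $H$. Every NNLS instance with $x_0>0$ is admissible for some $H$ and $R$. If all entries of $\tilde x_0$ equal $\|x_+\|_1/N$, the third condition holds with $R=\|x_+\|_1(1+\log N)$. The substitution
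$$\ell\to \frac{\ell(R\,\cdot)}{HR^2},\qquad x_k\to \frac{x_k}{\sqrt R},\qquad \eta\to\eta HR\tag{1}$$
preserves (NES), and it preserves the form of (NNLS). It reduces everything to $H=R=1$.

### 2.1 Convergence rate of reparametrized momentum

We call a schedule *regular* if $\gamma_0=1$, $\gamma_k$ is non-increasing, and $(k+2)\gamma_k$ is non-decreasing.

**Theorem 2.2.** *There is an absolute constant $\delta_0>0$ with the following property. Let $(\ell,x_0)$ be $(H,R)$-admissible, let the schedule be regular, and let $K\in\mathbb N\cup\{\infty\}$. If*
$$\delta:=(\eta HR)^{2/3}\sum_{k=0}^{K}(k+1)^{-4/3}\gamma_k^{-5/3}\le\delta_0,\tag{2}$$
*then, for all $k\le K$,*
$$\ell(\tilde x_k)-\ell(x_+)\le \frac{54\,R\,\gamma_k}{\eta\,(k+1)} .$$

*Proof sketch.* After $k$ steps, the method has advanced like gradient flow at time $T=\eta k/\gamma_k$. Momentum also adds a downward drift to $\log y_k$, of size $\lambda g_k^{\odot2}$ per unit of flow time, where $\lambda=\eta/\gamma_k^2$. This drift can suppress coordinates that the solution needs.

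Smoothness alone bounds the integral of the relevant squared gradient entries over $[T,2T]$ by a constant. That forces $\lambda$ to stay bounded and gives no acceleration. We improve the bound to $\mathcal O(T^{-1/3})$ by showing that every oscillation of the gradient dissipates energy, and summing over all time scales. The drift is then harmless when $\lambda\ll T^{1/3}$, that is, when $\gamma_k\gg k^{-1/5}$. The proof is in Appendix C. ∎

The following schedules are regular, and for each of them the sum in (2) is bounded by an absolute constant.

**Corollary 2.3.** *Let $(\ell,x_0)$ be $(H,R)$-admissible and let $\eta=c/(HR)$, for a sufficiently small absolute constant $c$.*

1. *If $\gamma_k=(k+1)^{-1/5}\big(1+\frac15\log(k+1)\big)$, then for all $k\ge2$,*
$$\ell(\tilde x_k)-\ell(x_+)\le CHR^2\,k^{-6/5}\log k .$$
2. *If $K\geq1$ and $\beta_k=k/(k+2K^{4/5})$, then*
$$\ell(\tilde x_K)-\ell(x_+)\le CHR^2K^{-6/5}.$$

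Likewise, $\gamma_k=(k+1)^{-a}$ with $0\le a<1/5$ gives the rate $\mathcal O(k^{-1-a})$, with a step size depending on $a$.

### 2.2 Implicit bias

Gradient flow on $\mathcal L$ selects the NNLS solution that minimizes $D(\cdot,\tilde x_0)$ over $S_+$. For small identical initialization, this solution has nearly minimal $\ell_1$-norm (Chou et al., 2025, Appendix C). The acceleration above approximately preserves this selection.

**Theorem 2.4.** *Let $\ell$ be the NNLS loss and let $x_+=\operatorname{argmin}_{z\in S_+}D(z,\tilde x_0)$. Suppose the assumptions of Theorem 2.2 hold for this $x_+$ and $K=\infty$. Then $\tilde x_k$ converges to some $\tilde x_\infty\in S_+$, and*
$$D(x_+,\tilde x_\infty)\le C\delta R .$$

*Proof sketch.* The total drift has size $\mathcal O(\delta)$, and it acts as a perturbation of the initialization. See Appendix D. ∎

### 2.3 Optimality of the rate

Let $\operatorname{Err}_K(\eta,\beta)$ be the supremum of $\ell(\tilde x_K)-\ell(x_+)$ over all $(1,1)$-admissible NNLS instances. The next theorem makes no regularity assumption. It covers, for example, horizon-dependent schedules and restarts at prescribed times.

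**Theorem 2.5.** *There are absolute constants $c,K_0>0$ such that the following holds for every $\eta>0$ and every sequence $\beta_k\in[0,1]$.*

1. *For every $K\ge K_0$,*
$$\operatorname{Err}_K(\eta,\beta)\ge \frac{c}{K^{6/5}\log^{16}K},$$
*and an instance with $N\le\sqrt K$ unknowns has at least this error.*
2. *If $1-\beta_k=\mathcal O(k^{-1/2})$, as for the classical schedule, then $\liminf_{K\to\infty}\operatorname{Err}_K(\eta,\beta)>0$.*

Together with Corollary 2.3, this gives
$$\inf_{\eta,\beta}\ \operatorname{Err}_K(\eta,\beta)=K^{-6/5+o(1)} .$$

*Proof sketch.* Two small coordinates must both grow to about $1/2$ before the last $\varepsilon$ of the loss can be removed. Their partial derivatives are about $-\varepsilon+r$ and $-\varepsilon-r$, where $r$ is one residual. Auxiliary variables make $r$ oscillate with amplitude $t^{-2/3}$ at flow time $t$. The first-order effect of $r$ cancels in the product of the two coordinates, while the drift pushes both down. This traps them near zero for $\varepsilon\approx K^{-6/5}$.

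If the friction ever becomes too weak for this analysis, one further pulse drives a coordinate through zero. A continuity argument then gives an initialization for which that coordinate vanishes exactly at step $K$. See Appendix E. ∎

**Remark 2.6.** The hard initializations are not constant vectors, but this matters only for the bound on $N$. Approximate $(\tilde x_0)_i$ by $n_i\alpha^2$ with $n_i\in\mathbb N$, repeat column $i$ exactly $n_i$ times, and initialize every copy at $\alpha$. The sums of the squared copies follow the original dynamics. Splitting $x_+$ evenly leaves $D$ unchanged. By continuity, the error bounds therefore also hold for identical initialization $\alpha\mathbf 1$, with a smaller $c$.

## 3 CONCLUSION

Nesterov's method accelerates globally on the reparametrized problem, but its optimal worst-case exponent is $6/5$, compared with $2$ in the convex setting. Reaching this exponent requires much more friction than the classical schedule provides. These are worst-case statements, so they are compatible with the fast convergence seen on Gaussian data.

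Our lower bound concerns the last iterate of (NES), with a constant step size and a schedule fixed in advance. It does not address adaptive rules, random initialization or other algorithms, and we have not optimized its constants or logarithms. Two questions seem particularly natural. The first is whether uniform convergence already fails for $\gamma_k=(k+1)^{-a}$ with every $a>1/5$. The second is which exponent replaces $6/5$ for more than two layers.

## References

- F. Alvarez. On the minimizing property of a second order dissipative system in Hilbert spaces. *SIAM J. Control Optim.*, 2000.
- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
- A. Bhaya, H. Mirandola and C. M. Verdun. Geodesic methods for constraint-preserving optimization via parametrization-induced geometry. arXiv:2612.13456, 2026.
- H.-H. Chou, J. Maly, C. M. Verdun, B. F. P. da Costa and H. Mirandola. Get rid of your constraints and reparametrize: A study in NNLS and implicit bias. *AISTATS*, 2025. arXiv:2207.08437.
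- I. Fatkhullin, N. He and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.
- K. Gupta and S. Wojtowytsch. Nesterov acceleration in benignly non-convex landscapes. arXiv:2410.08395, 2024.
- C. Jin, P. Netrapalli and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018.
- W. Krichene, A. Bayen and P. Bartlett. Accelerated mirror descent in continuous and discrete time. *NeurIPS*, 2015.
- J. Ma and J. Zhang. A lower bound for the heavy-ball method on smooth convex functions. arXiv:2609.08656, 2026.
- Y. Malitsky and A. Posch. Entropic mirror descent for linear systems: Polyak's stepsize and implicit bias. arXiv:2505.02614, 2025.
- Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
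- H. Papazov, S. Pesme and N. Flammarion. Leveraging continuous time to understand momentum when training diagonal linear networks. *AISTATS*, 2024.
- W. Paul. Electromagnetic traps for charged and neutral particles. *Rev. Mod. Phys.*, 1990.
- C. Poon and G. Peyré. Smooth over-parameterized solvers for non-smooth structured optimization. *Math. Program.*, 2023.

---

# Supplementary Materials

Appendix A reviews related work. Appendix B records an identity used throughout. Appendices C, D and E prove Theorems 2.2, 2.4 and 2.5.

## A RELATED WORK — EXTENDED

### A.1 Related work — Reparametrization

Poon and Peyré (2023) obtain dimension-free bounds on the gradient norm for Hadamard parametrizations. Malitsky and Posch (2025) prove $\mathcal O(1/k)$ rates for entropic mirror descent and a modified Hadamard descent with Polyak-type steps. Their constants involve essentially our $H$ and $R$. Bhaya et al. (2026) prove the global $\mathcal O(1/k)$ rate for GD on $\mathcal L$ with $D$ as Lyapunov function. The case $\beta_k\equiv0$ of Theorem 2.2 is thus essentially theirs. Stochastic methods for more general reparametrizations are studied by Fatkhullin et al. (2024).

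### A.2 Related work — Momentum

Accelerated projected and mirror methods reach $\mathcal O(1/k^2)$ by treating the constraint explicitly (Beck and Teboulle, 2009; Krichene et al., 2015). Gupta and Wojtowytsch (2024) prove acceleration on non-convex landscapes under geometric conditions that we do not assume. Ma and Zhang (2026) prove a lower bound over all predetermined schedules for the heavy-ball method on convex functions.

Closest to our analysis is Papazov et al. (2024). For momentum flow with constant friction on diagonal networks, they show that integrals of squared logarithmic velocities shrink the effective initialization. The term $e_k$ below is a discrete counterpart of their correction. Our contribution is to determine how large this term can become and what that implies for rates.

We also use the energy argument of Jin et al. (2018) and a second-order distance recursion in the spirit of Alvarez (2000). Stabilizing a saddle by an oscillating force is the principle of the ion trap (Paul, 1990), which inspired Appendix E.

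## B THE ITERATION IN LOGARITHMIC COORDINATES

**Lemma B.1.** *Consider one coordinate of $x_k=y_k+\beta_kp_k$, $y_{k+1}=(1-\eta g_k)x_k$, with arbitrary $g_k\in\mathbb R$. Let $y_{k-1},y_k>0$ and $d_k:=\log(y_k/y_{k-1})$.*

*(a) If $x_k,y_{k+1}>0$, then*
$$d_{k+1}=\beta_kd_k-\eta g_k-e_k\quad\text{with } e_k\ge0.\tag{3}$$

*(b) If $|d_k|\le\frac14$ and $\eta|g_k|\le\frac12$, then $x_k,y_{k+1}>0$, $|\log (x_k/y_k)|\le2|d_k|$, and*
$$\tfrac13\beta_kd_k^2\le e_k\le 2d_k^2+\eta^2g_k^2 .\tag{4}$$

*Proof.* Let $w=1-e^{-d_k}\le d_k$ and $\psi(s)=s-\log(1+s)\ge0$. Then $x_k/y_k=1+\beta_kw$, and (3) holds with
$$e_k=\beta_k(d_k-w)+\psi(\beta_kw)+\psi(-\eta g_k).$$
For $|d_k|\le\frac14$, we have $d_k^2/3\le d_k-w\le2d_k^2/3$ and $w^2\le 4d_k^2/3$. Finally, $\psi(s)\le s^2$ for $|s|\le\frac12$. ∎

## C PROOF OF THEOREM 2.2

By (1), assume $H=R=1$. Throughout, $\delta_0$ is small compared with the absolute constants that occur. The term $k=0$ in (2) gives $\eta\le\delta^{3/2}$.

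### C.1 Preliminaries

**The loss.** Convexity and smoothness imply (Nesterov, 2018, Theorem 2.1.5)
$$\|\nabla\ell(z)-\nabla\ell(z')\|_\infty^2\le2\big(\ell(z)-\ell(z')-\langle\nabla\ell(z'),z-z'\rangle\big)\le\|z-z'\|_1^2.\tag{5}$$
Let $S=\operatorname{supp}(x_+)$ and $\|v\|_+=\sum_{i\in S}(x_+)_i|v_i|$. The vector $g_+=\nabla\ell(x_+)$ is non-negative, vanishes on $S$, and satisfies $\|g_+\|_\infty\le2$. The scalar inequality $\max\{t/2,|\log t|\}\le t-\log t$ gives
$$\max\big\{\tfrac12\|z\|_1,\ \|\log z-\log x_+\|_+\big\}\le D(x_+,z)+\|x_+\|_1.\tag{6}$$

**The schedule.** Regularity gives $\gamma_k\ge2/(k+2)$, and hence $\gamma_k/\gamma_{k+1}\le1+\gamma_k/2$. Define
$$T_k=\frac{\eta(k+1)}{\gamma_k},\qquad \lambda_k=\frac{\eta}{\gamma_k^2},\qquad \varepsilon_k=\min\{1,1/T_k\}.$$
Note that $\varepsilon_k\le\sqrt{\varepsilon_k}\le T_k^{-1/3}$. We split the indices into *epochs* $\{\kappa,\dots,2\kappa\}$ with $\kappa=0,1,3,7,\dots$. Within an epoch, $\gamma_k$ varies by a factor of at most two.

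For $\lfloor k/2\rfloor\le j\le k$, we have $\gamma_j\le2\gamma_k$. Hence $\lambda_kT_k^{-1/3}=\eta^{2/3}(k+1)^{-1/3}\gamma_k^{-5/3}$ is at most $7$ times the contribution of these $j$ to $\delta$. Consequently,
$$\lambda_kT_k^{-1/3}\le7\delta\quad(k\le K),\qquad \sum_{\kappa\le K}\lambda_\kappa T_\kappa^{-1/3}\le14\delta,\tag{7}$$
where the sum runs over the first indices of the epochs.

We also use the weights $a_k=1+\beta_{k+1}+\beta_{k+1}\beta_{k+2}+\cdots$. They satisfy
$$a_{k}=1+\beta_{k+1}a_{k+1},\qquad 1/\gamma_k\le a_k\le2/\gamma_k .$$
The lower bound holds because $\beta_k$ is non-decreasing. The upper bound follows by backward induction on truncated sums, since $1+2\beta_{k+1}/\gamma_{k+1}=2/\gamma_{k+1}-1\le2/\gamma_k$. The recursion and the lower bound show that $a_k$ is non-decreasing.

For any sequence with $f_{-1}=f_0$, the recursion gives the telescoping identity
$$\sum_{j<k}a_j\big[(f_{j+1}-f_j)-\beta_j(f_j-f_{j-1})\big]=f_k-f_0+\beta_ka_k(f_k-f_{k-1}).\tag{8}$$

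**The induction.** Put
$$\Delta_k=\ell(\tilde x_k)-\ell(x_+),\qquad D_k=D(x_+,\tilde y_k),\qquad E_k=\ell(\tilde y_k)-\ell(x_+)+\|p_k\|_2^2/\eta .$$
The vectors $d_k$ and $e_k$ of Lemma B.1 are considered only on $S$. We prove, for all $k\le K$,
$$y_k>0\text{ and }|d_k|\le\frac{\gamma_k}8\text{ on }S,\qquad D_k\le2,\qquad E_k\le9\varepsilon_k,\qquad \sum_{j<k}a_j\|e_j\|_+\le1.\tag{P$_k$}$$
By (6), $\|\tilde x_0\|_1\le2$. So (5) gives $E_0\le4+9/2$, and (P$_0$) holds.

**Lemma C.1.** *If $k\le K$ and (P$_k$) holds, then $\|g_k-g_+\|_\infty\le C\sqrt{\varepsilon_k}$ and*
$$E_{k+1}\le E_k-\frac{\gamma_k}{\eta}\|p_k\|_2^2,\qquad E_{k+1}\le\Delta_k+\frac{\|p_{k+1}\|_2^2}\eta,\qquad \Delta_k\le6E_k .\tag{9}$$

*Proof.* By (6), $\|y_k\|_2^2\le6$. Since $\|p_k\|_2^2\le\eta E_k$, we get $\|x_k\|_2\le C$ and $\|\tilde x_k-\tilde y_k\|_1\le C\sqrt{E_k}$. By (5) and optimality of $x_+$, we have $\|\nabla\ell(\tilde y_k)-g_+\|_\infty^2\le2E_k$. This proves the first claim. With (7), it yields
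$$\lambda_k\|g_k-g_+\|_\infty\le C\delta,\qquad\text{and in particular}\qquad \eta g_k\ge-\gamma_k.\tag{10}$$

Let $v=g_k\odot x_k$. Then $\tilde y_{k+1}-\tilde x_k=-\eta\, v\odot x_k\odot(2-\eta g_k)$. By (5) and Cauchy–Schwarz,
$$\ell(\tilde y_{k+1})\le\ell(\tilde x_k)-\eta(2-C\eta)\|v\|_2^2\le\ell(\tilde x_k)-\eta\|v\|_2^2.$$
This gives the second inequality in (9), and also $\eta\|v\|_2^2\le\Delta_k$. Convexity and (10) give
$$\ell(\tilde x_k)\le\ell(\tilde y_k)+\langle g_k,\tilde x_k-\tilde y_k\rangle\le\ell(\tilde y_k)+2\beta_k\langle v,p_k\rangle+\beta_k^2\gamma_k\|p_k\|_2^2/\eta .$$
Combine these two estimates with
$$\|p_{k+1}\|_2^2/\eta=\beta_k^2\|p_k\|_2^2/\eta-2\beta_k\langle v,p_k\rangle+\eta\|v\|_2^2.$$
Since $\beta_k^2(1+\gamma_k)\le1-\gamma_k$, the first inequality in (9) follows. Finally, the convexity estimate and Young's inequality give $\Delta_k\le3E_k+\frac\eta2\|v\|_2^2\le3E_k+\frac12\Delta_k$. ∎

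The theorem follows from (P$_k$) and $\Delta_k\le 6E_k$. From now on, assume (P$_k$) for all $k\le n$, where $n<K$. By (10), Lemma B.1(b) applies on $S$ for these $k$. In particular, $y_{n+1}>0$ on $S$.

By (9), $E_{n+1}\le E_n\le C\varepsilon_{n+1}$, and $\sum_{j=k}^{n+1}\gamma_j\|p_j\|_2^2/\eta\le E_k$ for $k\le n+1$. Summing over epochs and using (7), we obtain
$$\sum_{k\le n+1}\frac{\|p_k\|_2^2}{\gamma_k}\le C\sum_{\kappa\le n+1}\lambda_\kappa\varepsilon_\kappa\le C\delta.\tag{11}$$
Applying (8) to $f_k=\log y_k$ gives, on $S$,
$$\sum_{j<k}a_j(\eta g_j+e_j)=\log y_0-\log y_k-\beta_ka_kd_k .\tag{12}$$
By (6) and (P$_k$), it follows that $\|\sum_{j<k}\eta a_jg_j\|_+\le C$ for $k\le n$. By (10), this also holds for $k=n+1$. Abel summation against the non-increasing sequence $1/a_j\le\gamma_j$ then shows that
$$\Big\|\sum_{k\in I}\eta g_k\Big\|_+\le C\gamma_{\min I}\qquad\text{for every integer interval }I\subset[0,n].\tag{13}$$

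### C.2 Oscillations of the gradient dissipate energy

Fix an epoch with $\kappa\le n$, and set
$$J=\{\kappa,\dots,2\kappa\}\cap[0,n],\qquad \gamma=\gamma_\kappa,\qquad h=\eta/\gamma,\qquad T=T_\kappa\ge h|J|.$$
For $I=\{k',\dots,k''-1\}\subset J$, bars, variances and covariances refer to the uniform distribution on $I$. Define
$$t_I=h|I|,\qquad \sigma_I^2=\max_{1\le i\le N}\operatorname{Var}\big((g_k)_i\big),\qquad W_I=\frac1\eta\Big(\gamma\sum_{k\in I}\|p_k\|_2^2+\|p_{k'}\|_2^2+\|p_{k''}\|_2^2\Big).$$

**Lemma C.2.** *If $|I|\ge1/\gamma$, then $\sigma_I\le C\big(\sqrt{W_I}+t_IW_I\big)$.*

*Proof.* Let $m=|I|$ and $P=\sum_{k\in I}\|p_k\|_2^2$. Symmetrizing the first inequality in (5) gives
$$\sigma_I^2\le\frac1{2m^2}\sum_{j,k\in I}\langle g_j-g_k,\tilde x_j-\tilde x_k\rangle=\sum_{i=1}^N\operatorname{Cov}\big((g_k)_i,(x_k)_i^2\big).\tag{14}$$
Fix a coordinate and drop its index. Let $\omega=\max_Ix_k-\min_Ix_k$. Since $x_k-x_{k-1}=(1+\beta_k)p_k-\beta_{k-1}p_{k-1}$, we have $\omega\le3\sum_I|p_k|$. Hence the sum of $\omega^2$ over all coordinates is at most $9mP$.

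Let $\vartheta=\operatorname{Var}(x)/\overline{x^2}\in[0,1]$, with $\vartheta=0$ if $x\equiv0$ on $I$. Set
$$\phi_k=2(x_k-\bar x)-2\vartheta x_k,\qquad \rho_k=(x_k-\bar x)^2-2\vartheta x_k^2 .$$
Then $x_k\phi_k=x_k^2-\bar x^2+\rho_k$, and $\overline{x\phi}=0$ by the choice of $\vartheta$. Therefore
$$\operatorname{Cov}(g,x^2)=\overline{g\,x\,\phi}-\operatorname{Cov}(g,\rho).\tag{15}$$
Moreover, $\sqrt\vartheta\,|x_k|\le\sqrt\vartheta\,|\bar x|+\omega\le2\omega$. It follows that
$$|\phi_k|\le6\omega,\qquad|\rho_k|\le8\omega^2,\qquad|\phi_k-\phi_{k-1}|\le2|x_k-x_{k-1}|.$$
Summed over the coordinates, the last term in (15) is thus at most $72\,\sigma_ImP\le72\,\sigma_It_IW_I$ in absolute value.

For the other term, insert $\eta g_kx_k=p_k-p_{k+1}-\gamma_kp_k$ and sum by parts:
$$\eta m\,\overline{gx\phi}=p_{k'}\phi_{k'}-p_{k''}\phi_{k''-1}+\sum_{k'<k<k''}p_k(\phi_k-\phi_{k-1})-\sum_{k\in I}\gamma_kp_k\phi_k .$$
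Summed over the coordinates, the right-hand side is at most
$$C\Big[(\|p_{k'}\|_2+\|p_{k''}\|_2)\sqrt{mP}+P+\gamma mP\Big]\le C\eta m\,W_I,$$
where we used $1/m\le\gamma$. Now (14) gives $\sigma_I^2\le CW_I+C\sigma_It_IW_I$, which implies the claim. ∎

The next estimate is the source of the exponent.

**Lemma C.3.** $\displaystyle h\sum_{k\in J}\|g_k^{\odot2}\|_+\le CT^{-1/3}$.

*Proof.* By Lemma C.1, $\|g_k^{\odot 2}\|_+\le C\min\{1,1/T\}$ on $J$. This settles the case $T\le1$, so let $T>1$.

*The grid.* Put $m_0=\lceil1/\gamma\rceil$. By (7), $hm_0\le2\lambda_\kappa\le T^{1/3}$. Choose a residue class modulo $m_0$ whose indices carry at most a fraction $1/m_0$ of $\sum_J\|p_k\|_2^2$. Call $\{k',\dots,k''-1\}$ a *grid interval* if $k'<k''$ both lie in $J$ and in this class. Every family of disjoint grid intervals satisfies
$$\sum_IW_I\le\frac{3\gamma}\eta\sum_{k\in J}\|p_k\|_2^2\le6E_\kappa\le\frac{54}T.\tag{16}$$

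Choose an integer $s\ge0$ with $t:=2^shm_0\in[T^{2/3},2T^{2/3})$. Let $B_1,\dots,B_q$ be as many consecutive grid intervals of size $2^sm_0$ as fit into $J$. Then $q\le T^{1/3}$. At most $2^{s+1}m_0$ indices are left over, and they contribute at most $Ct/T\le CT^{-1/3}$. We may thus assume $q\geq1$.

Halve each $B_j$ repeatedly, down to *leaves* of size $m_0$. For an interval $I$ that is halved, let $\mu_I$ be half the difference between the means of $g_k$ on its two halves. Let $\bar g_j$ be the mean on $B_j$. The orthogonal Haar decomposition reads, entry-wise,
$$h\sum_{j}\sum_{k\in B_j}g_k^{\odot2}=\sum_jt\,\bar g_j^{\odot2}+\sum_{I\text{ halved}}t_I\,\mu_I^{\odot2}+\sum_{I\text{ leaf}}t_I\operatorname{Var}_I(g).\tag{17}$$

*Fine scales.* We claim that each term of the last two sums has $\|\cdot\|_+$-norm at most $Ct_IW_I$.

If $t_I^2W_I\le54$, Lemma C.2 gives $\sigma_I^2\le CW_I$. The claim follows because $|\mu_I|\le\sigma_I$ and $\|x_+\|_1\le1$. By (16) and $hm_0\le T^{1/3}$, this case includes all leaves.

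Otherwise, Lemma C.2 gives $\sigma_I\le Ct_IW_I$. By (13), $t_I\|\mu_I\|_+\le C$. Hence $t_I\|\mu_I^{\odot2}\|_+\le C\sigma_I\le Ct_IW_I$.

By (16), the intervals with $t_I=2^{-i}t$ contribute at most $C2^{-i}t/T$. The last two sums in (17) therefore contribute at most $CT^{-1/3}$.

*Coarse scale.* The partial sums $Z_j=t(\bar g_1+\dots+\bar g_j)$ satisfy $\|Z_j\|_+\le C$ by (13). Summation by parts gives
$$\sum_jt\,\bar g_j^{\odot2}=\bar g_q\odot Z_q-\sum_{j<q}(\bar g_{j+1}-\bar g_j)\odot Z_j .$$
We have $|\bar g_q|\le CT^{-1/2}$ on $S$, and $|\bar g_{j+1}-\bar g_j|\le2\sigma_{B_j\cup B_{j+1}}$. The intervals $B_j\cup B_{j+1}$ split into two families of disjoint grid intervals. So Lemma C.2, Cauchy–Schwarz and (16) bound the $\|\cdot\|_+$-norm of this sum by
$$C\big(T^{-1/2}+\sqrt{q/T}+t/T\big)\le CT^{-1/3}.\qquad∎$$

### C.3 Closing the induction

**The drift.** On $S$, we have $2|d_k|\le\gamma_k/4$ for $k\le n$. So (3) and (4) give
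$$|d_{k+1}|\le(1-\tfrac34\gamma_k)|d_k|+2\eta|g_k|.$$
Put $s_k=|d_k|/\gamma_k$. Using $\gamma_k/\gamma_{k+1}\le1+\gamma_k/2$, we obtain
$$s_{k+1}\le\Big(1-\frac{\gamma_k}4\Big)s_k+\frac{\gamma_k}4\cdot12\lambda_k|g_k|,\qquad s_0=0.\tag{18}$$
By (10), $s_k\le C\delta\le1/8$ for all $k\le n+1$.

Squaring (18), applying Jensen's inequality and summing gives $\sum_{k\le n}\gamma_ks_k^{\odot2}\le144\sum_{k\le n}\gamma_k\lambda_k^2g_k^{\odot2}$. By (4), $a_ke_k\le4\gamma_ks_k^{\odot 2}+2\gamma_k\lambda_k^2g_k^{\odot 2}$. Since $\gamma_k\lambda_k=\eta/\gamma_k$, Lemma C.3 and (7) yield
$$\sum_{k\le n}a_k\|e_k\|_+\le C\sum_{\kappa\le n}\lambda_\kappa T_\kappa^{-1/3}\le C\delta\le1.\tag{19}$$

**The divergence.** We have
$$\begin{aligned}D_{k+1}-D_k&=\|y_{k+1}\|_2^2-\|y_k\|_2^2-2\langle x_+,d_{k+1}\rangle,\\ \|y_{k+1}\|_2^2&=\|x_k\|_2^2-2\eta\langle g_k,\tilde x_k\rangle+\|p_{k+1}-\beta_kp_k\|_2^2,\\ \|x_k\|_2^2&=(1+\beta_k)\|y_k\|_2^2-\beta_k\|y_{k-1}\|_2^2+\beta_k(1+\beta_k)\|p_k\|_2^2 .\end{aligned}$$
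Together with (3) and $\langle g_k,\tilde x_k-x_+\rangle\ge\Delta_k$, these identities give
$$(D_{k+1}-D_k)-\beta_k(D_k-D_{k-1})\le-2\eta\Delta_k+4\|p_k\|_2^2+2\|p_{k+1}\|_2^2+2\|e_k\|_+ .$$
Multiply by $a_k$, sum over $k\le n$, and use (8), (11) and (19). The boundary term in (8) satisfies
$$a_{n+1}|D_{n+1}-D_n|\le C\frac{\|p_{n+1}\|_2}{\gamma_{n+1}}+C\|s_{n+1}\|_+\le C\sqrt{\lambda_{n+1}\varepsilon_{n+1}}+C\delta\le C\sqrt\delta .$$
Since $D_0\le1$, we arrive at
$$D_{n+1}+2\eta\sum_{k\le n}a_k\Delta_k\le1+C\sqrt\delta\le2 .$$

**The energy.** By (9), (11) and the last display,
$$E_{n+1}\,\eta\sum_{k\le n}a_k\le\sum_{k\le n}a_k\big(\eta\Delta_k+\|p_{k+1}\|_2^2\big)\le2 .$$
Regularity gives $a_k\ge\frac{k+2}{(n+3)\gamma_{n+1}}$, so $\eta\sum_{k\le n}a_k\ge T_{n+1}/4$. Hence $E_{n+1}\le\min\{E_0,8/T_{n+1}\}\le9\varepsilon_{n+1}$. This establishes (P$_{n+1}$) and proves Theorem 2.2. ∎

## D PROOF OF THEOREM 2.4

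We keep the notation and normalization of Appendix C. The support $S$ of $x_+$ contains the support of every $z\in S_+$. Otherwise, $D(\cdot,\tilde x_0)$ would have derivative $-\infty$ at $x_+$ in the direction $z-x_+$.

Since $E_k\to0$ and $D_k\le2$, the sequence $\tilde y_k$ is bounded and $\tilde x_k-\tilde y_k\to0$. Moreover, every cluster point lies in $S_+$ and has support exactly $S$.

The derivation of (7) bounds $\lambda_kT_k^{-1/3}$ by a tail of the series (2), so $\lambda_kg_k\to0$ on $S$. As $\sum_k\gamma_k=\infty$, (18) gives $s_k\to0$, and thus $a_kd_k\to0$. By (19), the series $P=\sum_ka_ke_k\ge0$ converges on $S$, with $\|P\|_+\le C\delta$.

For $z,z'\in S_+$, we have $Az=Az'$, and hence $\langle z-z',g_k\rangle=0$ for all $k$. By (12), every cluster point $v$ therefore satisfies
$$\langle z-z',\ \log v-\log\tilde x_0+2P\rangle=0\qquad(z,z'\in S_+),\tag{20}$$
with the inner product taken over $S$. For two cluster points $v,v'$, this gives $\langle v-v',\log v-\log v'\rangle=0$, so $v=v'$. Thus the limit $\tilde x_\infty$ exists.

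Finally, (20) with $z=x_+$ and $z'=v=\tilde x_\infty$ reads
$$D(x_+,\tilde x_\infty)=D(x_+,\tilde x_0)-D(\tilde x_\infty,\tilde x_0)+2\langle x_+-\tilde x_\infty,P\rangle.$$
By the choice of $x_+$, the right-hand side is at most $2\|P\|_+\le C\delta$. Undoing (1) multiplies $D$ by $R$. ∎

## E PROOF OF THEOREM 2.5

The symbols introduced in Appendices C and D are not used here. We begin with the observation that a sign change can be turned into an exact zero.

**Lemma E.1.** *Let $(\ell,x_0)$ be $(H,R)$-admissible with solution $x_+$, and let $(x_+)_i>0$. Suppose that $(x_k)_i\le0$ for some $k\le K$. Then there is an initialization, again $(H,R)$-admissible, for which $(x_K)_i=0$.*

*Proof.* Use $(1-\theta)x_++\theta\tilde x_0$ as the squared initialization. For $\theta\in(0,1]$, it is positive and admissible, by convexity of $D(x_+,\cdot)$. For $\theta=0$, the iterates are constant. By continuity, there is $\theta\in(0,1]$ with $\min_{k\le K}(x_k)_i=0$.

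Consider coordinate $i$ for this $\theta$. Induction gives $y_k=(x_k+\beta_ky_{k-1})/(1+\beta_k)\ge0$ for $k\le K$. If $x_k=0$ with $k<K$, then $y_{k+1}=0$ and $x_{k+1}=-\beta_{k+1}y_k\le0$, so $x_{k+1}=0$. Hence $x_K=0$. ∎

Until Section E.5, we assume $0<\eta\le1$ and that $K$ is sufficiently large. The symbols $o(\cdot)$ and $\mathcal O(\cdot)$ refer to $K\to\infty$, uniformly in $\eta$ and in the schedule.

### E.1 The instance

Define the *memory* $m_k$ and the *flow time* $t_k$ by
$$m_0=0,\qquad m_{k+1}=1+\beta_km_k,\qquad t_k=2\eta\sum_{l\le k}m_l .$$
We use the parameters
$$\nu=\log K,\qquad T=\frac1\varepsilon=K^{6/5}\nu^6,\qquad G=K^{-0.8},\qquad \Lambda=K^{0.68},\qquad \zeta=\Lambda G^2=K^{-0.92},$$
$$\mu=\sqrt{\Lambda/\eta},\qquad\rho=K^{-0.67},\qquad\omega=\sqrt{\eta\rho},\qquad q=\lceil3/\omega\rceil,\qquad n=\lceil9\nu\rceil q .$$
Since $\omega\mu=K^{0.005}$, we have $n=o(\mu)$. There are two cases.

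- **Case I:** $m_k\le\mu$ for all $k\le K$. Put $k_1=K$.
- **Case II:** there is a first $k_*\le K$ with $m_{k_*}>\mu$. Put $k_1=k_*-n$, which is positive because $k_*\ge m_{k_*}$. From $\mu<m_{k_*}\le n+\mu\prod_{k_1\le l<k_*}\beta_l$, we get
$$\prod_{k_1\le l<k_*}\beta_l\ge\frac12 .\tag{21}$$

In both cases, $m_k\le\mu$ for $k\le k_1$. Up to $k_1$, the increments of $t_k$ are thus at most $2\eta\mu\le2K^{0.34}$, and $t_*:=t_{k_1}\le2K^{1.34}$. Let
$$\mathcal J=\{j\in\mathbb N:T\le j^3\le t_*\},\qquad h_j=\nu^2/j^2,\qquad\alpha(t)=\max\{t,T\}^{-2/3}.$$
The set $\mathcal J$ may be empty. For $t\le t_*$, we have
$$K^{-0.9}\le\alpha(t)\le G/\nu^4,\qquad h_j=\nu^2\alpha(j^3)\le G/\nu^2,\qquad \zeta+\varepsilon=o(\alpha(t)).\tag{22}$$

The non-negative unknowns are two *probes* $s_+,s_-$, a *trigger* $\xi$, and one pair $v_j,w_j$ for each $j\in\mathcal J$. Their number is at most $\sqrt K$. With
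$$W=\sum_jw_j,\qquad X=\xi/\nu,\qquad r=s_+-s_-+W+X,$$
define the least squares loss
$$\ell=\frac12r^2+\frac\varepsilon2(s_++s_--1)^2+\frac12(X-\nu\rho)^2+\frac12\sum_{j\in\mathcal J}\Big[(v_j+2w_j-h_j)^2+(w_j+h_j)^2\Big].$$
Its columns have squared norm at most $6$, and $\|\nabla\ell(0)\|_\infty\le1$. Its partial derivatives are
$$\begin{aligned}\partial_{s_\pm}\ell&=\pm r+\varepsilon(s_++s_--1),&\qquad\partial_\xi\ell&=-\rho+(r+X)/\nu,\\ \partial_{v_j}\ell&=v_j+2w_j-h_j,&\partial_{w_j}\ell&=r+2v_j+5w_j-h_j .\end{aligned}\tag{23}$$
The solution $x_+$ is given by $w_j=0$, $v_j=h_j$, $\xi=\nu^2\rho$ and $s_\pm=(1\mp\nu\rho)/2$.

On the orthant,
$$\ell-\ell(x_+)\ge\tfrac12r^2+\tfrac\varepsilon2(s_++s_--1)^2+\tfrac12(X-\nu\rho)^2+\sum_jh_jw_j .$$
If this is at most $\varepsilon/100$, then $s_++s_-\ge0.85$, and $r$, $X$ and $W$ are all $o(1)$. So $s_+-s_-=o(1)$. We conclude that
$$\min\{s_+,s_-\}\le\tfrac13\quad\Longrightarrow\quad\ell-\ell(x_+)\ge\varepsilon/100 .\tag{24}$$

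### E.2 Choosing the initialization

We first study a truncated scheme, and later show that the truncation is never active. Let $\Gamma(t,z)$ be obtained from (23) by the following replacements:

- $s_\pm$ and $W$ by their minima with $\nu\alpha(t)$, and $X$ by $\min\{X,K^{-9}\}$, also inside $r$;
- every explicit $v_j$ by $\min\{v_j,2h_j\}$, and every explicit $w_j$ by $\min\{w_j,h_j/\nu\}$.

The truncated residual $\hat r$ satisfies $|\hat r|\le3\nu\alpha(t)$. The $\xi$-entry of $\Gamma$ lies in $[-2\rho,-\rho/2]$. Call all other coordinates *slow*. By (22), each slow entry of $\Gamma$ has these properties:

- It is bounded by $G$ in absolute value.
- It is $G$-Lipschitz in the logarithms of the slow variables, in the maximum norm, and $G^2$-Lipschitz in $t$.
- It depends on $\xi$ only through a term of size at most $K^{-9}$.

Run (NES) with $g_k=\Gamma(t_k,\tilde x_k)$ for $k<k_1$, from any positive initialization. Let $z(t)$, $0\le t\le t_*$, be the path with $z(t_k)=\tilde y_k$ whose logarithm is affine between these times. We write $s_\pm(t)$, $v_j(t)$ and so on for its entries.

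**Lemma E.2.** *The iterates are positive up to step $k_1$, and $\tilde x_k=(1+o(1))\,\tilde y_k$ entry-wise. The trigger satisfies $0\le d_k\le\min\{2\eta m_k\rho,\,3\omega\}$. Every slow coordinate satisfies $|d_k|\le2\eta m_kG$ and, for $t\in(t_{k-1},t_k)$,*
$$(\log z)'(t)=\frac{d_k}{\eta m_k}=-\Gamma(t,z(t))+\mathcal O(\zeta).\tag{25}$$

*Proof.* The asserted bounds on $d_k$ are $o(1)$, so Lemma B.1(b) applies inductively.

For the trigger, $g_k<0$ gives $p_k\ge0$. Both upper bounds then follow by induction from
$$d_{k+1}\le\beta_k(d_k-d_k^2/3)+2\omega^2 .\tag{26}$$

For a slow coordinate, put $u_0=0$ and $u_k=d_k/(\eta m_k)$. Then (3) becomes
$$u_{k+1}=\Big(1-\frac1{m_{k+1}}\Big)u_k-\frac{g_k+e_k/\eta}{m_{k+1}} .$$
If $|u_k|\le2G$, then (4) gives $e_k/\eta\le9\zeta\le G$. Hence $|u_{k+1}|\le2G$.

Let $\Gamma_0(t)$ be $\Gamma(t,z(t))$ with $X$ set to zero. Its slow entries are $3G^2$-Lipschitz. During one step, they change by at most $6\eta\mu G^2=6\zeta/\mu\le6\zeta/m_{k+1}$. Also, $g_k=\Gamma_0(t_k)+\mathcal O(\zeta)$ by Lemma B.1(b). Thus $b_k=|u_k+\Gamma_0(t_k)|$ satisfies
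$$b_{k+1}\le(1-1/m_{k+1})\,b_k+C\zeta/m_{k+1}.$$
Since $m_1=1$, this gives $b_k\le C\zeta$ for all $k\ge1$, and (25) follows. ∎

We set $s_\pm(0)=K^{-2}$ and choose the remaining initial values so that
$$v_j(j^3)=h_j/2,\qquad w_j(j^3)=j^{-2},\qquad X(t_*)=K^{-10}.\tag{27}$$
To see that this is possible, let $\Phi$ send the logarithms of the initial values of $v_j,w_j,\xi$ to the logarithms of $v_j(j^3),w_j(j^3),\xi(t_*)$. This map is continuous, and $\Phi-\mathrm{id}$ is bounded by Lemma E.2. For any target $\theta_*$, Brouwer's theorem gives a fixed point of $\theta\mapsto\theta_*-(\Phi(\theta)-\theta)$. So $\Phi$ is onto.

### E.3 The probes are trapped

Each $w_j$ forms a single pulse near time $j^3$.

**Lemma E.3.** *On $[0,t_*]$, we have $v_j\le\frac32h_j$ and*
$$w_j(t)\le e^7j^{-2}e^{-h_j|t-j^3|/3},\qquad W(t)\le C_1\alpha(t),\qquad C_1:=3e^7 .$$
*Moreover, $W\ge e^{-3}j^{-2}$ on $[j^3,\,j^3+1/h_j]$, and $W=o(j^{-2})$ on $[j^3+(\nu-1)/h_j,\,j^3+\nu/h_j]$, as far as these intervals lie in $[0,t_*]$.*

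*Proof.* Drop the index $j$ and put $\tau=j^3$. By (22) and (25),
$$(\log v)'=h-\min\{v,2h\}+o(h).$$
This rate is at least $h/3$ when $v\le h/2$, at least $h/5$ when $v\le3h/4$, and negative when $v\ge3h/2$. Since $v(\tau)=h/2$, we get $v\le 3h/2$ throughout, and
$$v(t)\le\tfrac h2e^{-h(\tau-t)/3}\quad(t\le\tau),\qquad v(t)\ge\tfrac34h\quad(t\ge\tau+3/h).$$

Next,
$$(\log w)'=h-2v-\hat r+o(h).$$
For $t\ge\tau$, we have $\hat r=o(h)$. The rate then lies in $[-3h,2h]$, and it is at most $-h/3$ after time $\tau+3/h$. For $t\le\tau$, we have
$$\int_t^\tau2v\le3,\qquad\int_t^\tau|\hat r|\le9\nu(\tau^{1/3}-t^{1/3})\le\frac{9h}\nu(\tau-t).$$
Together with $w(\tau)=j^{-2}$, these estimates prove the upper bound on $w_j$ and the lower bound on $W$.

Finally, $h_j|t-j^3|\ge\nu^2|t^{1/3}-j|$. So the indices with $|t^{1/3}-j|\ge1/2$ contribute at most $Ke^{7-\nu^2/6}\le K^{-9}$ to $W(t)$. There is at most one other index, and it satisfies $j^{-2}\le2\alpha(t)$. Both upper bounds on $W$ follow. ∎

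**Lemma E.4.** *On $[0,t_*]$, we have $s_+s_-\le K^{-3}$ and $s_\pm\le(C_1+1)\alpha$.*

*Proof.* Let $\bar t\le t_*$ be maximal such that $s_+s_-\le K^{-3}$ on $[0,\bar t]$. We work on this interval and show that $\bar t=t_*$.

*Step 1: both probes are small.* The smaller probe is at most $K^{-3/2}=o(\alpha)$. If the larger one is at least $(C_1+1)\alpha$, then (25) and Lemma E.3 bound its logarithmic derivative by $-\alpha/2$. On the other hand, $(\log\alpha)'\ge-1/T=-o(\alpha)$. Since both probes start below $(C_1+1)\alpha$, they never exceed it.

*Step 2: the residual oscillates.* Let $j\in\mathcal J$ with $(j+1)^3\le\bar t$. On $[j^3,j^3+\nu/h_j]$, the probes and their logarithmic derivatives are $\mathcal O(j^{-2})$. So $s_+-s_-$ varies there by only $\mathcal O(j^{-2}/\nu)$. In contrast, $W$ differs by at least $cj^{-2}$ between the two intervals of Lemma E.3. Hence $|r|\ge cj^{-2}$ throughout one of them. Call its interior $I_j$; it has length $1/h_j$. Writing $d_k^\pm$ for the logarithmic increments of the probes, (25) gives
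$$|d_k^+|\ge c\,\eta m_kj^{-2}\qquad\text{whenever }t_k\in I_j.\tag{28}$$

*Step 3: the oscillation lowers the product.* Define $Q_0=0$ and $Q_{k+1}=\beta_k\big(Q_k+(d_k^+)^2\big)$. The two probe entries of $\Gamma$ sum to at least $-2\varepsilon$. So (3) and (4) give $d_k^++d_k^-\le2\eta\varepsilon m_k-Q_k/3$ by induction. Therefore
$$\log(s_+s_-)(t_k)\le-4\nu+2\varepsilon t_k-\frac23\sum_{l\le k}Q_l .\tag{29}$$

Let $k'$ be the first index with $t_{k'}\in I_j$. Define $\Psi_{k'}=0$ and $\Psi_{k+1}=\beta_k(\Psi_k+m_k^2)$. By (28), $Q_k\ge c\eta^2j^{-4}\Psi_k$ while $t_k\in I_j$. Since $(m_k-1)^3+3m_k^2\ge m_k^3$ and $\beta_km_k^3\ge(m_{k+1}-1)^3$, induction gives
$$3\Psi_k\ge(m_k-1)^3-m_{k'}^3\prod_{k'\le l<k}\beta_l .$$
Because $\beta_l=\frac{m_{l+1}}{m_l}\big(1-\frac1{m_{l+1}}\big)$, the subtracted term is at most $\mu^3e^{-(k-k')/\mu}$.

If $t_k$ lies in the second half of $I_j$, then $(k-k')/\mu\ge1/(8\Lambda h_j)\ge K^{0.12}/8$. Also, $\eta^2\mu^3\le K^2$ and $(m_k-1)^3\ge m_k^3/4-1$. For such $k$, we conclude that
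$$\eta^2\Psi_k\ge\tfrac1{12}\eta^2m_k^3-1 .\tag{30}$$

*Step 4: only $K$ steps are available.* Let $100T\le t_k\le\bar t$ and $\sigma=t_k^{1/3}$. Let $B$ be the set of indices $l$ such that $t_l$ lies in the second half of some $I_j$ with $\sigma/2\le j\le\sigma-1$. Then $|B|\le K$ and $2\eta\sum_{l\in B}m_l\ge c\sigma^3/\nu^2$. Hölder's inequality and $\eta\le1$ give
$$\eta^2\sum_{l\in B}m_l^3\ge\frac{\eta^2}{K^2}\Big(\sum_{l\in B}m_l\Big)^3\ge\frac{c\,\sigma^9}{\nu^6K^2}.$$
With (30) and $\sigma^2\ge T^{2/3}=K^{0.8}\nu^4$, we get
$$\sum_{l\le k}Q_l\ge\frac{c\,\sigma^5}{\nu^6K^2}-\frac{CK}{\sigma^4}\ge c\,\nu^4\varepsilon t_k-1\ge3\varepsilon t_k .$$
For $t_k\le100T$, we simply use $2\varepsilon t_k\le200$. In both ranges, (29) gives $s_+s_-\le e^{200}K^{-4}$ at every $t_k\le\bar t$. During one step, the product changes by a factor $1+o(1)$. It is thus strictly below $K^{-3}$ at $\bar t$, which forces $\bar t=t_*$. ∎

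By Lemmas E.2–E.4 and (27), no truncation is active at any $\tilde x_k$ with $k<k_1$. The trajectory is therefore that of (NES) on $\ell$, up to step $k_1$.

**Admissibility.** We have $\|x_+\|_1\le2$ and $\|\tilde x_0\|_1\le1$. The logarithmic derivatives of $v_j$ and $\xi$ are bounded by $2h_j$ and $2\rho$, respectively. So (27) gives
$$D(x_+,\tilde x_0)\le C\nu+\sum_{j\in\mathcal J}h_j(1+2h_jj^3)+\nu^2\rho\,(C\nu+2\rho t_*)\le C\nu^5,$$
where we used $h_j^2j^3=\nu^4/j$ and $\rho^2t_*\le2$. The instance is thus $(6,C_2\nu^5)$-admissible, for an absolute constant $C_2\geq 1$.

In Case I, Lemma E.4 and (24) already give $\ell(\tilde x_K)-\ell(x_+)\ge\varepsilon/100$.

### E.4 Weak friction causes a sign change

**Lemma E.5.** *In Case II, the $s_+$-coordinate of $x_k$ is non-positive for some $k\le k_*$.*

*Proof.* Let $X_k$ be the value of $X$ at $\tilde y_k$. Let $k_3$ be the first index in $[k_1,k_*]$ with $X_k\ge e^{60}\rho$, or $k_3=k_*$ if there is none. Put $G'=K^{-0.7}$.

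*Step 1: the slow variables remain negligible.* We show by induction that
$$s_++s_-+W+\max_jv_j\le G'\qquad\text{at }\tilde x_k,\quad k_1\le k<k_3.\tag{31}$$
Suppose (31) holds at all indices $l\in[k_1,k)$. By (23) and (26), at these steps $\partial_\xi\ell\in[-2\rho,-\rho/2]$, and the trigger keeps $0\le d_{l+1}\le3\omega$. Each slow entry of $g_l$ is at most $2X_l+CG'$ in absolute value.

The trigger also satisfies $p_{l+1}\ge\beta_lp_l+\frac12\omega^2y_l$. By (21), within the range considered, this gives
$$p_{l+i}\ge\tfrac14 i\omega^2y_l,\qquad y_{l+q}\ge(1+q^2\omega^2/8)\,y_l\ge2y_l .$$
So over any $q$ steps, $X$ grows by a factor between $4$ and $e^{6\omega q}\le e^{19}$. Since $X_l<e^{60}\rho$, it follows that
$$\eta\sum_{k_1\le l<k}(k-l)X_l\le C\eta q^2\rho\le C .\tag{32}$$

For a slow coordinate, put
$$\pi_l=\frac{|p_{k_1}|}{y_{k_1}}+\eta\sum_{k_1\le i<l}|g_i|,\qquad Y_l=y_{k_1}\exp\Big(\sum_{k_1<i\le l}\pi_i\Big).$$
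Induction in (NES) gives $|y_l|\le Y_l$, $|p_l|\le\pi_lY_l$ and $|x_l|\le(1+\pi_l)Y_l$, regardless of signs. By Lemma E.2 and (32),
$$\sum_{k_1\le l\le k}\pi_l\le Cn\eta\mu G+C\eta n^2G'+C\le C,$$
because $n\eta\mu G\le\Lambda G=o(1)$ and $\eta n^2G'\le C\nu^2G'/\rho=o(1)$. Hence $|x_k|\le Cy_{k_1}$ in every slow coordinate. The left-hand side of (31) is then at most $CG\le G'$, which completes the induction.

*Step 2: the trigger produces a pulse.* Since $4^{9\nu}K^{-10}>1$, the threshold is reached, that is, $X_{k_3}\ge e^{60}\rho$. Put $k_2=k_3-3q$. The upper bound on the growth of $X$ shows that $k_2\ge k_1$ and that $X_k\ge\rho$ on $[k_2,k_3]$.

*Step 3: the pulse drives the probe through zero.* Consider only the $s_+$-coordinate, and suppose that $x_k>0$ for all $k\le k_*$. On $[k_1,k_3)$, we have $\eta|g_k|<1$ and $g_k\ge-CG'$. So $y_k>0$ up to $k_3$, and (3) gives
$$d_{k_2}\le2\eta\mu G+C\eta nG'=o(\omega).$$
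On $[k_2,k_3)$, we have $g_k\ge\rho/2$, so $d_{k+1}\le\max\{d_k,0\}-\omega^2/2$. Hence $p_k\le0$ on $[k_2+q,k_3]$. Since $x_k\ge y_{k+1}$ on $[k_2,k_3)$, we also have
$$p_{k+1}\le\beta_kp_k-\tfrac12\omega^2y_{k+1}.$$
Let $k'=k_2+2q$. By (21) and the monotonicity of $y_k$, we get $p_{k'}\le-\frac14q\omega^2y_{k'}$. Again by (21), $p_k\le p_{k'}/2$ for $k'<k\le k_3$. Thus
$$y_{k_3}\le(1-q^2\omega^2/8)\,y_{k'}<0,$$
a contradiction. ∎

### E.5 Conclusion of the proof

In Case II, Lemmas E.5 and E.1 apply to every horizon $K'\ge K$. For each such $K'$, they give a $(6,C_2\nu^5)$-admissible initialization with $s_+=0$ at $\tilde x_{K'}$. By (24), the error at step $K'$ is at least $\varepsilon/100$. So in both cases, we have an instance with error at least $\varepsilon/100$ at step $K$.

Now let $\hat\eta>0$ be the step size in Theorem 2.5.

If $\hat\eta\le6C_2\nu^5$, apply the construction with $\eta=\hat\eta/(6C_2\nu^5)$ and rescale by (1). This yields a $(1,1)$-admissible NNLS instance, run with step size $\hat\eta$, whose error is at least
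$$\frac{\varepsilon}{600\,C_2^2\,\nu^{10}}=\frac{c}{K^{6/5}\log^{16}K}.$$

Otherwise $\hat\eta\ge4$. Take $N=1$, $\ell(z)=\frac12(z-\frac14)^2$ and $\tilde x_0=\frac14+1/\hat\eta$. This instance is $(1,1)$-admissible, and $y_1=0$, so $x_1\le0$. Lemma E.1 gives an initialization with error $1/32$. This proves the first claim.

For the second claim, $1-\beta_k=\mathcal O(k^{-1/2})$ implies $m_K\ge c'\sqrt K$ for large $K$, with $c'>0$ depending on the schedule. Fix one $K\ge K_0$ so large that $\eta=\hat\eta/(6C_2\nu^5)\le1$ and $\eta m_K^2>K^{0.68}$. Then Case II occurs. Therefore
$$\operatorname{Err}_{K'}(\hat\eta,\beta)\ge \frac{c}{K^{6/5}\log^{16}K}\qquad\text{for every }K'\ge K,$$
and the right-hand side does not depend on $K'$. ∎
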